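# Second-order stationarity in derivative-free nonlinear programming with yes-or-no lower-level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized derivative-free Augmented Lagrangian method is defined for problems with two levels of constraints. Its only access to the lower level is a test that says whether all these constraints hold, some exactly and the others up to a tolerance. A slight relaxation of the lower-level set must be bounded, and suitable starting points in it must be given. For locally Lipschitz data, almost surely, feasible limit points are KKT under quasinormality, which in the usual smooth setting is weaker than CPLD. If the gradients are locally Lipschitz, these points also satisfy a second-order condition that includes the curvature of the unobserved constraints. For $C^2$ data whose active gradients have locally constant rank, this is the weak second-order necessary condition. The cost of each subproblem is polynomial in the dimension and in the inverse of its tolerance.

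**Mathematical subject classification:** 90C30, 90C56.

**Key words:** Augmented Lagrangian, derivative-free optimization, hidden constraints, second-order optimality conditions, constraint qualifications.

## 1 Introduction

A simulation code often reports only that a trial point is unacceptable, without saying which requirement failed or by how much. We study what can be guaranteed in this situation for the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ x\in\Omega, \tag{1}$$

where $\Omega=\{x\in\mathbb R^n\mid \underline h(x)=0,\ \underline g(x)\le 0\}$. The lower-level constraints, which define $\Omega$, are kept in the subproblems. The upper-level ones are penalized by means of

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big). \tag{2}$$

Diniz-Ehrhardt, Martínez and Pedroso [18, Theorem 4] analyzed a derivative-free method of this type. They assume that all gradients are Lipschitz, that those of $\underline h,\underline g$ can be computed, and that a relaxation of $\Omega$ is bounded. They also postulate an "admissible" algorithm that produces approximate KKT points of the subproblems. Under the Constant Positive Linear Dependence condition (CPLD), they prove that feasible limit points are KKT and that infeasible ones are stationary for the infeasibility.

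Our main result, Theorem 3, keeps the outer iteration and the boundedness assumption of [18] and changes the subproblem solver. Its conclusions hold with probability one. It improves the theorem of [18] in three ways.

- **The conclusion is of second order.** With Lipschitz gradients and CPLD, feasible limit points satisfy a curvature inequality along every Lipschitz vector field tangent to the active constraints.
- **Less information is used.** Neither gradients nor values of the lower-level constraints are needed, and the admissible algorithm is replaced by starting points. Each subproblem has polynomial cost and a finite-time guarantee (Theorems 1 and 2).
- **The first-order conclusions need less regularity.** They hold for locally Lipschitz functions under quasinormality. For $C^1$ constraints, error bounds for the lower-level system and for the full system may be used instead.

Lower-level inequalities may also be declared impossible to violate. The constraint qualifications must then be adapted, as explained in Section 2.

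As an example, minimize $x_2$ subject to the lower-level constraints $x_2\ge -x_1^2$ and $\|x\|^2\le1$. The origin is a regular KKT point, so an admissible algorithm may return it forever. It fails to be a minimizer only because a constraint is curved. Our method never sees a value of that constraint, and almost surely the origin is not one of its limit points.

When derivatives are available, much more than [18] is now known. CPLD has been weakened to cone continuity [7] and to the error bound condition [5]. Second-order results appear in [3, 4, 6] and, with lower-level constraints, in [14]. They use the Hessians of $C^2$ data, and some allow weaker constraint qualifications than ours.

For yes-or-no constraints, the closest work is the analysis of MADS [12] and its second-order extension [1]. These results are asymptotic, require dense sets of directions, and involve the curvature of the objective only. The nonsmooth methods of [11, 19] use constraint values and have first-order asymptotic guarantees. First-order complexity bounds for Lipschitz problems are known when constraint values and subgradients are available [20], or when one can project onto a convex feasible set [15]. For Lipschitz objectives, deterministic methods need exponentially many evaluations even on a box [17]. We know of no earlier polynomial bound for reaching second-order KKT points from yes-or-no information on the constraints. Corollary 1 gives one under uniform linear independence and Lipschitz Hessians.

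Several ideas below are borrowed. Gaussian smoothing is standard [23]. Moving a Gaussian towards a sublevel set while lowering the level is the principle of the cross-entropy method [25]. Deforming a measure in two opposite directions, so that first-order terms cancel, is a device from statistical mechanics [24].

Section 2 collects definitions and tools. Section 3 treats problems with lower-level constraints only. The main theorem is proved in Section 4, and Section 5 discusses its limitations.

**Notation**

- Norms are Euclidean, $B(x,r)$ is a closed ball, and $t_+=\max\{0,t\}$.
- $\partial\psi$ is Clarke's subdifferential [16]. The Goldstein subdifferential $\partial_\delta\psi(x)$ is the compact convex hull of the sets $\partial\psi(z)$, $z\in B(x,\delta)$.
- For $y\in\mathbb R^{n+1}$, $y'$ denotes its first $n$ coordinates. We identify $v\in\mathbb R^n$ with $(v,0)$.
- $\mathcal N$ is the standard Gaussian measure, and $A^r=\{\xi\mid \operatorname{dist}(\xi,A)<r\}$.

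## 2 Preliminary results

We write all constraints as $c_i(x)\le0$, $i\in I$, replacing each equality by a pair of opposite inequalities. The set $I$ is divided into upper-level indices $I_u$, *soft* lower-level indices $I_s$, and *hard* lower-level indices $I_h$. Hard constraints may never be violated. Lower-level equalities are soft. The setting of [18, Theorem 4] is $I_h=\emptyset$.

A *multiplier* at $x^*$ is a vector $\beta\ge0$ such that $\beta_ic_i(x^*)=0$ for all $i$, and that is not positive on both members of a pair. A feasible $x^*$ is *KKT* if, for some multiplier,

$$0\in\partial f(x^*)+\sum_{i\in I}\beta_i\,\partial c_i(x^*). \tag{3}$$

For $C^1$ data this is the usual definition.

Let $I'$ be $I$ or $I_s\cup I_h$. Put $\operatorname{viol}(x)=\max_{i\in I'}c_i(x)_+$ and suppose that $\operatorname{viol}(x^*)=0$. We call the system $I'$ *qualified* at $x^*$ if one of the following conditions holds.

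**(QN)** There is no nonzero multiplier $\beta$ supported on $I'$ with both of these properties: $0\in\sum\beta_i\partial c_i(x^*)$; and some sequence $x^j\to x^*$ satisfies the hard constraints and has $c_i(x^j)>0$ whenever $\beta_i>0$, $i\notin I_h$.

**(EB)** The functions $c_i$, $i\in I'$, are $C^1$ near $x^*$; $\operatorname{dist}(x,\{\operatorname{viol}=0\})=O(\operatorname{viol}(x))$ near $x^*$; and the gradients of the active hard constraints are positively linearly independent at $x^*$.

Condition (QN) is quasinormality, in the spirit of [13, 26]. If it holds for $I$, it holds for $I_s\cup I_h$. For $C^1$ data and $I_h=\emptyset$, CPLD implies (QN) [8].

If $\nabla\psi$ is $M$-Lipschitz on $B(x,\delta)$, the Hessian exists almost everywhere. We define

$$D^2_\delta\psi(x;u)=\operatorname*{ess\,sup}_{z\in B(x,\delta)}u^T\nabla^2\psi(z)u,\qquad D^2\psi(x;u)=\lim_{\delta\downarrow0}D^2_\delta\psi(x;u).$$

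The latter number is at most the maximum of $u^TAu$ over the generalized Hessian of [21]. It equals $u^T\nabla^2\psi(x)u$ when $\psi$ is $C^2$. For $z$ and $z+v$ interior to the ball, Taylor's formula applied to mollifications of $\psi$ gives

$$\psi(z+v)\le\psi(z)+\langle\nabla\psi(z),v\rangle+\tfrac12D^2_\delta\psi(x;v). \tag{4}$$

Moreover, for all $u,v$,

$$|D^2_\delta\psi(x;v)-D^2_\delta\psi(x;u)|\le M(\|u\|+\|v\|)\|v-u\|. \tag{5}$$

For a feasible $x^*$, let $\mathcal T(x^*)$ be the set of values $Y(x^*)$, where $Y$ ranges over the Lipschitz vector fields near $x^*$ such that $\langle\nabla c_i,Y\rangle\equiv0$ for all $i$ active at $x^*$.

Suppose that the active gradients are Lipschitz and that their family has constant rank near $x^*$. This is the weak constant rank condition of [9]. The projector onto their orthogonal complement is then locally Lipschitz, so

$$\mathcal T(x^*)=\{u\mid\langle\nabla c_i(x^*),u\rangle=0\text{ for all active }i\}. \tag{6}$$

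The outer iteration is the one of [2, 18].

**Algorithm 1 (Augmented Lagrangian framework)**

Fix $\tau\in[0,1)$, $\gamma>1$ and $\rho_1>0$. Fix bounded safeguarding boxes for the vectors $\bar\lambda^k$ and $\bar\mu^k\ge0$.

**Step 1.** *Initialization.* Choose $\bar\lambda^1,\bar\mu^1$ in the boxes and set $k\leftarrow1$.

**Step 2.** *Subproblem.* Compute $x^k$, as specified in Section 4.

**Step 3.** *Multipliers.* Choose $\bar\lambda^{k+1},\bar\mu^{k+1}$ in the boxes, for instance by projecting $\bar\lambda^k+\rho_kh(x^k)$ and $(\bar\mu^k+\rho_kg(x^k))_+$.

**Step 4.** *Penalty parameter.* Put $V_j^k=\max\{g_j(x^k),-\bar\mu_j^k/\rho_k\}$ and $r_k=\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}$. Set $\rho_{k+1}=\gamma\rho_k$ if $k>1$ and $r_k>\tau r_{k-1}$, and $\rho_{k+1}=\rho_k$ otherwise. Increase $k$ and return to Step 2.

Write $L_k=L_{\rho_k}(\cdot,\bar\lambda^k,\bar\mu^k)$. For $i\in I_u$, let $p_i^k(x)=(\pi_i^k+\rho_kc_i(x))_+$, where $\pi_i^k$ is $\bar\lambda_j^k$, $-\bar\lambda_j^k$ or $\bar\mu_j^k$ according as $c_i$ is $h_j$, $-h_j$ or $g_j$. For locally Lipschitz data, (2) and the chain rule give

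$$L_k=f+\frac1{2\rho_k}\sum_{i\in I_u}(p_i^k)^2,\qquad \partial L_k(x)\subset\partial f(x)+\sum_{i\in I_u}p_i^k(x)\,\partial c_i(x). \tag{7}$$

The next two lemmas are standard.

**Lemma 1.** *Let $h,g$ be continuous and let $x^k\to x^*$ for $k\in K$. If $\{\rho_k\}$ is bounded, then $h(x^*)=0$ and $g(x^*)\le0$. In any case, if $c_i=g_j$ and $g_j(x^*)<0$, then $p_i^k$ vanishes on a fixed neighborhood of $x^*$ for all large $k\in K$.*

**Proof.** If $\{\rho_k\}$ is bounded, Step 4 gives $r_k\to0$. This proves the first claim. It also shows that $\bar\mu_j^k/\rho_k\to0$ along $K$ when $g_j(x^*)<0$. The same limit is obvious if $\rho_k\to\infty$, and it implies the second claim. □

**Lemma 2.** *Assume (EB). If $\beta\ge0$ is supported on $I'$ and $\sum\beta_i\nabla c_i(x^*)=0$, then $\sum\beta_ic_i(x)\le o(\operatorname{viol}(x))$ as $x\to x^*$.*

**Proof.** Let $\psi=\sum\beta_ic_i$, and let $\hat x$ be a projection of $x$ onto $\{\operatorname{viol}=0\}$. Then $\hat x\to x^*$ and $\psi(\hat x)\le0$. Since $\psi$ is $C^1$ and $\nabla\psi(x^*)=0$, we have $\psi(x)-\psi(\hat x)=o(\|x-\hat x\|)$. The error bound completes the proof. □

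We use two classical facts on a standard Gaussian vector $\xi\in\mathbb R^N$ [22]. The first is $\mathbb P(\|\xi\|>\sqrt N+r)\le e^{-r^2/2}$. The second is the isoperimetric inequality of Borell and Sudakov–Tsirelson,

$$\mathcal N(A^r)\ge\Phi\big(\Phi^{-1}(\mathcal N(A))+r\big),$$

where $A$ is a Borel set and $\Phi$ is the normal distribution function. Since $\Phi'>1/5$ on $[-1,1]$, it implies

$$\mathcal N(A^r)\ge\mathcal N(A)+r/5\quad\text{if } 0.4\le\mathcal N(A)\le0.6\text{ and } 0<r\le1/2. \tag{8}$$

**Lemma 3.** *Let $A\subset\mathbb R^N$ be open, $N\ge2$. Let $W:A\to\mathbb R^N$ be $b$-Lipschitz, with $b<1$ and $\|W\|\le a$. Then*

$$\mathcal N((\mathrm{Id}+W)A)+\mathcal N((\mathrm{Id}-W)A)\ge2\mathcal N(A)-a^2-Nb^2.$$

**Proof.** Both maps are injective and Lipschitz, with positive Jacobian almost everywhere. By a change of variables,

$$\mathcal N((\mathrm{Id}\pm W)A)=\int_Ae^{\mp\langle\xi,W\rangle-\|W\|^2/2}\det(\mathrm{Id}\pm\nabla W)\,d\mathcal N.$$

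The sum of the two integrands is at least twice their geometric mean. That mean is

$$e^{-\|W\|^2/2}\det(\mathrm{Id}-(\nabla W)^2)^{1/2}\ge e^{-a^2/2}(1-b^2)^{N/2}\ge1-\frac{a^2}2-\frac{Nb^2}2. \qquad\square$$

## 3 Derivative-free method for lower-level constraints only

Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be Borel and bounded below, with epigraph $E\subset\mathbb R^{n+1}$. The value $+\infty$ represents a rejected point. Given $\varepsilon\in(0,1/100]$, define

$$\bar n=n+1+\ln(1/\varepsilon),\quad\sigma=\varepsilon/\bar n,\quad\zeta=\varepsilon\sigma,\quad R=6\sqrt{\bar n},\quad\delta=3\sigma R.$$

From now on $\xi$ is a standard Gaussian vector in $\mathbb R^{n+1}$. Since $\bar n>6$ and $\ln(1/\zeta)\le3\bar n$, we have

$$\delta\le8\varepsilon,\qquad\delta^2=324\,\varepsilon\sigma,\qquad(n+1)\sigma\le\varepsilon,\qquad\mathbb P(\|\xi\|>R)\le\zeta^3. \tag{9}$$

For $y\in\mathbb R^{n+1}$, let $\chi$ be the indicator of the event $y+\sigma\xi\in E$, and put

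$$q(y)=\mathbb E\chi,\qquad G(y)=\mathbb E[\chi\xi'],\qquad H(y)=\mathbb E[\chi(\xi'\xi'^T-\mathrm{Id})].$$

Differentiating the Gaussian density shows that $G(y)$ and $H(y)$ are the gradient and Hessian at $0$ of $v\mapsto q(y+\sigma v)$, $v\in\mathbb R^n$.

More generally, the $j$-th derivative along any unit vector of $\mathbb R^{n+1}$ is the expectation of an indicator times the $j$-th Hermite polynomial of a normal variable. That polynomial has mean zero and variance $j!$. Subtracting $1/2$ from the indicator therefore bounds the derivative by $\sqrt{j!}/2$. Consequently $\|H(y)\|\le1$, the function $v\mapsto q(y+\sigma v)$ is $\frac12$-Lipschitz on $\mathbb R^{n+1}$, and

$$\big|q(y+\sigma v)-q(y)-\langle G(y),v\rangle-\tfrac12v^TH(y)v\big|\le\|v\|^3/4\qquad(v\in\mathbb R^n). \tag{10}$$

We say that $y$ is *balanced* if

$$0.44\le q(y)\le0.51,\qquad\|G(y)\|\le\zeta,\qquad H(y)\preceq\zeta\,\mathrm{Id}.$$

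**Algorithm 2 (Search for a balanced point)**

The data are $\varepsilon$, $\alpha\in(0,1)$ and $x^0$ with $F(x^0)<\infty$. Set $x\leftarrow x^0$, $y\leftarrow(x^0,F(x^0)+1)$ and $j\leftarrow0$.

**Step 1.** *Sample.* At the $l$-th visit to this step, draw $K_l=\lceil8\ln(8n^2l^2/\alpha)\rceil$ batches of $\lceil8\cdot10^4n/\zeta^4\rceil$ independent copies of $\xi$. Estimate each entry of $q(y),G(y),H(y)$ by the median of its batch averages. Call the results $\hat q,\hat G,\hat H$.

If no sample satisfies both $\chi=1$ and $\|\xi\|\le R$, return $x$. Otherwise take the first such sample and set $x\leftarrow y'+\sigma\xi'$.

**Step 2.** *Lower the level.* If $\hat q\ge1/2$, subtract $\sigma/10$ from $y_{n+1}$, set $j\leftarrow0$ and go to Step 1.

**Step 3.** *Choose a direction.* If $j\ge200/\zeta^3$, return $x$. If $\|\hat G\|\ge\zeta/2$, set $d=\hat G/\|\hat G\|$. Otherwise, if $\hat H$ has an eigenvalue at least $\zeta/2$, let $d$ be an associated unit eigenvector with $\langle\hat G,d\rangle\ge0$. If neither case occurs, return $x$.

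**Step 4.** *Move.* Set $y\leftarrow y+\sigma\zeta d/4$ and $j\leftarrow j+1$. Go to Step 1.

A run is *successful* if the final $y$ is balanced and the output satisfies $\|x-y'\|\le\sigma R$.

**Theorem 1.** *Let $\Delta=F(x^0)-\inf F+2$. Algorithm 2 always returns a point $x$ with $F(x)<\infty$, after*

$$O\Big(\bar n^9\,\Delta\,\varepsilon^{-15}\ln\frac{\bar n\Delta}{\varepsilon\alpha}\Big) \tag{11}$$

*evaluations of $F$, with an absolute constant. If $F\le F(x^0)+1/2$ on $B(x^0,\delta)$, the run is successful with probability at least $1-\alpha$.*

**Proof.** The level is lowered only after a point of $E\cap B(y,\sigma R)$ has been found, hence only when $y_{n+1}\ge\inf F-\sigma R$. So it is lowered $O(\Delta/\sigma)$ times. Step 1 is visited $O(\zeta^{-3})$ times at each level, and each visit costs $O(n\zeta^{-4}K_l)$ evaluations. This gives (11).

Each of the at most $3n^2$ scalar variables averaged at Step 1 has variance at most $2$. By Chebyshev's inequality, a batch average has error greater than $\zeta^2/(100\sqrt n)$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-K_l/8}$. When $q(y)\ge0.44$, the probability of returning at Step 1 is at most $0.6^{K_l}\le e^{-K_l/8}$.

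Now $\sum_l4n^2e^{-K_l/8}\le\alpha$. Thus, with probability at least $1-\alpha$, no visit with $q(y)\ge0.44$ returns at Step 1, and all visits satisfy

$$|\hat q-q|\le0.01,\qquad\|\hat G-G\|\le\zeta^2/100,\qquad\|\hat H-H\|\le\zeta/100.$$

Assume that this event occurs. Initially $q\ge1-\zeta^3$, by the hypothesis on $x^0$. After the level is lowered, $q\ge0.49-0.05=0.44$. By (10), in the two cases of Step 3 the move increases $q$ by at least

$$\frac{0.49\zeta^2}4-\frac{\zeta^2}{32}-\frac{\zeta^3}{256}\qquad\text{and}\qquad-\frac{\zeta^3}{400}+\frac{0.49\zeta^3}{32}-\frac{\zeta^3}{256},$$

respectively. Both numbers exceed $\zeta^3/200$. Hence $q\ge0.44$ throughout, and $j$ never reaches $200/\zeta^3$. The algorithm therefore stops because Step 3 finds no direction, and then the run is successful. □

The next lemma limits the deformations that can push $E$ into itself near a balanced point.

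**Lemma 4.** *Let $y$ be balanced, $s=\sigma\zeta$, $E_y=E\cap B(y,\sigma R)$ and $\kappa\in(0,1]$.*

1. *Let $d\in\mathbb R^n$ be a unit vector. If $z+se\in E$ for all $z\in E_y$ and all $e\in\mathbb R^{n+1}$ with $\|e-d\|\le\kappa$, then $\kappa<6\zeta$.*

2. *Let $u,d\in\mathbb R^n$ satisfy $\|u\|\le1$ and $\|d\|\le1/\varepsilon$. Let $U:B(y,\sigma(R+1))\to\mathbb R^{n+1}$ be $\Lambda$-Lipschitz, with $s\Lambda\le1/2$ and $\|U-u\|\le\Gamma$. Suppose that, for both signs,*

$$z\pm sU(z)+s^2e\in E\quad\text{for all }z\in E_y,\ \|e-d\|\le\kappa. \tag{12}$$

*Then $\kappa\le5(12\varepsilon+\Lambda^2\varepsilon+\Gamma^2/\sigma)$.*

**Proof.** Write $q=q(y)$ and $A=(E_y-y)/\sigma$. By (9), $q-\zeta^3\le\mathcal N(A)\le q$, so (8) applies to $A$.

In the first case, $y+\sigma\zeta d+\sigma A^{\kappa\zeta}\subset E$. By (8) and (10),

$$q-\zeta^3+\kappa\zeta/5\le q(y+\sigma\zeta d)\le q+\zeta^2+3\zeta^3/4.$$

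This gives $\kappa<6\zeta$.

In the second case, define

$$r=\kappa\sigma\zeta^2/2,\qquad W(\xi)=\zeta\,(U(y+\sigma\xi)-u),\qquad v_\pm=\pm\zeta u+\sigma\zeta^2d.$$

The map $W$ is $s\Lambda$-Lipschitz and bounded by $\zeta\Gamma$. Given $\tilde\xi\in A^r$, choose $\xi\in A$ with $\|\tilde\xi-\xi\|<r$. Then $\tilde\xi\pm W(\tilde\xi)$ lies within $2r$ of $\xi\pm W(\xi)$. So, with $z=y+\sigma\xi$,

$$y+\sigma v_\pm+\sigma(\tilde\xi\pm W(\tilde\xi))=z\pm sU(z)+s^2e$$

for some $e$ with $\|e-d\|\le\kappa$. By (12), $q(y+\sigma v_\pm)\ge\mathcal N((\mathrm{Id}\pm W)A^r)$. Lemma 3 and (8) now yield

$$q(y+\sigma v_+)+q(y+\sigma v_-)\ge2q-2\zeta^3+\frac{\kappa\sigma\zeta^2}5-\zeta^2\Gamma^2-(n+1)\sigma^2\zeta^2\Lambda^2.$$

On the other hand, $\|v_\pm\|\le2\zeta$. Since $y$ is balanced, (10) bounds the left side by

$$2q+2\sigma\zeta^3/\varepsilon+4\zeta^3+4\zeta^3\le2q+10\zeta^3.$$

Compare the two bounds, divide by $\sigma\zeta^2$, and use (9). □

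We now apply this to the minimization of $\varphi$ over $D=\{x\mid c_i(x)\le b_i,\ i\in I_0\}$, where $I_0$ is finite and the functions are continuous. We take $F=\varphi$ on $D$ and $F=+\infty$ elsewhere. One evaluation of $F$ is one membership test, followed by an evaluation of $\varphi$ if the answer is yes.

**Theorem 2.** *For $M\ge1$ and $\nu\in(0,1]$ there is a constant $C$, depending only on $M$ and $\nu$, with the following property. Let $x$ be the output of a successful run with $\varepsilon\le1/C$. Put $B=B(x,\delta)$ and $J=\{i\in I_0\mid\max_Bc_i>b_i\}$. Assume that $\varphi$ and $c_i$, $i\in J$, are $M$-Lipschitz on a neighborhood of $B$, and that*

$$\|v\|\ge\nu\quad\text{for all }v\in\operatorname{conv}\bigcup_{i\in J}\partial_\delta c_i(x). \tag{13}$$

1. *There are $v_0\in\partial_\delta\varphi(x)$, $v_i\in\partial_\delta c_i(x)$ and $w_i\ge0$ such that $\sum_Jw_i\le C$ and $\|v_0+\sum_Jw_iv_i\|\le C\zeta$.*

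2. *Assume also that the gradients of these functions are $M$-Lipschitz on that neighborhood. Let $Y:B\to\mathbb R^n$ be $1$-Lipschitz, with $\|Y\|\le1$ and $\langle\nabla c_i,Y\rangle\equiv0$ for $i\in J$. Put $u=Y(x)$. Then there are $w_i\ge0$, possibly depending on $Y$, such that $\sum_Jw_i\le C$ and*

$$\Big\|\nabla\varphi(x)+\sum_{i\in J}w_i\nabla c_i(x)\Big\|\le C\varepsilon,\qquad D^2_\delta\varphi(x;u)+\sum_{i\in J}w_iD^2_\delta c_i(x;u)\ge-C\varepsilon.$$

**Proof.** In this proof, implicit constants depend only on $M$ and $\nu$. The letter $\psi$ stands for $\varphi$ or for any $c_i$, $i\in J$. The points that occur when we apply Lemma 4 have their first $n$ coordinates within $2\sigma R+\sigma<\delta$ of $x$. So the constraints outside $J$ hold there automatically.

Consider a convex combination $a_0v_0+\sum_Ja_iv_i$, with $v_0\in\partial_\delta\varphi(x)$ and $v_i\in\partial_\delta c_i(x)$. By (13), its norm is at least $(1-a_0)\nu-a_0M$. Hence

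$$\Big\|a_0v_0+\sum_Ja_iv_i\Big\|\le\frac\nu2\quad\Longrightarrow\quad a_0\ge\frac\nu{4M}. \tag{14}$$

*Part 1.* Suppose that all these combinations have norm greater than $12M\zeta$. By separation, some unit vector $d$ satisfies $\langle v,d\rangle\le-12M\zeta$ for every $\psi$ and every $v\in\partial_\delta\psi(x)$.

Let $z\in E_y$ and $\|e-d\|\le6\zeta$. Lebourg's mean value theorem [16, Theorem 2.3.7] gives $\psi(z'+se')\le\psi(z')-6\zeta s$. Since $e_{n+1}\ge-6\zeta$, we obtain $z+se\in E$. This contradicts Lemma 4.

So some combination has norm at most $12M\zeta$. Dividing it by $a_0$ and using (14) proves part 1.

*Part 2.* Every element of $\partial_\delta\psi(x)$ lies within $M\delta$ of $\nabla\psi(x)$. Taking the inner product with $u$ in part 1, we get $|\langle\nabla\varphi(x),u\rangle|=O(\delta)$. Therefore the map

$$U(z)=\big(Y(z'),\ \langle\nabla\varphi(z'),Y(z')\rangle\big)$$

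is $3M$-Lipschitz and satisfies $\|U-u\|=O(\delta)$. Recall that $\delta^2/\sigma=324\varepsilon$. By Lemma 4, there is $\kappa=O(\varepsilon)$, with $0<\kappa\le1$, such that (12) fails for every $d\in\mathbb R^n$ with $\|d\|\le1/\varepsilon$.

Put $m=(M+1)\kappa+3M\delta=O(\varepsilon)$. Let $\mathcal K$ be the compact convex hull of the vectors

$$\big(\nabla\psi(z'),\ \tfrac12D^2_\delta\psi(x;u)\big),$$

taken over all $\psi$ and all $z'\in B$. Suppose that some $d$ with $\|d\|\le1/\varepsilon$ satisfies $\langle v,d\rangle+t\le-m$ for all $(v,t)\in\mathcal K$.

Let $z\in E_y$ and $\|e-d\|\le\kappa$. The vectors $Y(z')\pm se'$ have norm at most $2$ and lie within $2\delta$ of $u$. By (4) and (5),

$$\begin{aligned}\psi(z'\pm sY(z')+s^2e')&\le\psi(z')\pm s\langle\nabla\psi(z'),Y(z')\rangle+s^2(-m+M\kappa+3M\delta)\\&=\psi(z')\pm s\langle\nabla\psi(z'),Y(z')\rangle-s^2\kappa.\end{aligned}$$

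For $\psi=c_i$, the right side is at most $b_i$. For $\psi=\varphi$, it is at most the last coordinate of $z\pm sU(z)+s^2e$. Thus (12) holds, a contradiction.

By the minimax theorem, some $(v,t)\in\mathcal K$ therefore satisfies $t-\|v\|/\varepsilon\ge-m$. Since $t\le M/2$, it follows that

$$t\ge-m,\qquad\|v\|\le\varepsilon(m+M/2).$$

Grouping terms, we can write, with the same convex weights,

$$v=a_0v_0+\sum_Ja_iv_i,\qquad2t=a_0D^2_\delta\varphi(x;u)+\sum_Ja_iD^2_\delta c_i(x;u).$$

Divide by $a_0$, use (14), and replace $v_0,v_i$ by the gradients at $x$. The last operation adds an error $O(\delta)$, which proves part 2. □

**Corollary 1.** *Let all $b_i=0$, and let $\varphi$ be bounded below on $D$. Assume that, within distance one of $D$, the gradients and Hessians of $\varphi$ and the $c_i$, and the Lipschitz constants of these Hessians, are bounded by $M$. Assume also that, for some $\nu>0$ and every $x\in D$,*

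$$\Big\|\sum_i a_i\nabla c_i(x)\Big\|\ge\nu\|a\|\quad\text{for all }a\text{ supported on }\{i\mid c_i(x)\ge-\nu\}.$$

*Then there is $C'=C'(M,\nu,|I_0|)$ with the following property. If $\varepsilon\le1/C'$ and $B(x^0,\delta)\subset D$, then, with probability at least $1-\alpha$ and at the cost (11), Algorithm 2 finds $x\in D$ for which there are a set $J$ and numbers $w_i\ge0$ satisfying*

$$c_i(x)\ge-C'\varepsilon\quad(i\in J),\qquad\Big\|\nabla\varphi(x)+\sum_Jw_i\nabla c_i(x)\Big\|\le C'\varepsilon,$$

$$u^T\Big(\nabla^2\varphi(x)+\sum_Jw_i\nabla^2c_i(x)\Big)u\ge-C'\varepsilon\|u\|^2\quad\text{if }u\perp\nabla c_i(x)\text{ for all }i\in J.$$

**Proof.** Take $J$ from Theorem 2, so that $c_i(x)\ge-M\delta$ for $i\in J$. For small $\varepsilon$, condition (13) holds with $\nu/(2\sqrt{|I_0|})$ in place of $\nu$. Moreover, the projector $P(z)$ onto the orthogonal complement of $\{\nabla c_i(z)\}_{i\in J}$ has a Lipschitz constant $\Lambda'\ge1$ on $B$ that depends only on $M,\nu,|I_0|$.

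Obtain $w$ from part 2 of Theorem 2 with $Y=0$. For a unit vector $u=P(x)u$, apply it again with $Y=P(\cdot)u/\Lambda'$. By linear independence, the new multipliers differ from $w$ by $O(\varepsilon)$. Finally, $D^2_\delta\psi(x;u)$ differs from $u^T\nabla^2\psi(x)u$ by at most $M\delta$. □

## 4 Derivative-free method for two levels of constraints

Let $\varepsilon_k\to0$, with $0<\varepsilon_k\le\bar\varepsilon\le1/10$. At outer iteration $k$, put $\eta_k=\min\{\varepsilon_k,1/\rho_k\}$. Let $b_i^k=\eta_k$ for $i\in I_s$ and $b_i^k=0$ for $i\in I_h$, and define

$$\Omega_k=\{x\mid c_i(x)\le b_i^k,\ i\in I_s\cup I_h\}.$$

We suppose that membership in $\Omega_k$ can be tested.

**Assumption A.**

1. *The functions $f$ and $c_i$, $i\in I$, are locally Lipschitz.*
2. *The set defined by $c_i\le\bar\varepsilon$ for $i\in I_s$ and $c_i\le0$ for $i\in I_h$ is bounded.*
3. *At iteration $k$, a point $x^{k,0}\in\Omega_k$ is available. For all large $k$, it satisfies $c_i(x^{k,0})\le b_i^k-\eta_k/2$ for every $i\in I_s\cup I_h$.*

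For item 3, it suffices to know one point of $\Omega$ at which the hard constraints are strict. In the setting of [18], the postulated admissible algorithm supplies the points $x^{k,0}$, because it reaches any tolerance on lower-level feasibility. Thus the hypotheses of [18, Theorem 4] imply Assumption A for small $\bar\varepsilon$.

**Algorithm 3 (Augmented Lagrangian with yes-or-no lower-level constraints)**

Apply Algorithm 1 with the following second step.

**Step 2.** Let $F_k=L_k/\rho_k$ on $\Omega_k$ and $F_k=+\infty$ elsewhere. Run Algorithm 2 on $F_k$ from $x^{k,0}$, with $\varepsilon=\varepsilon_k\eta_k$, $\alpha=1/(2k^2)$ and fresh random samples. Let $x^k$ be the output.

**Theorem 3.** *Under Assumption A, Algorithm 3 is well defined and $\{x^k\}$ is bounded. Iteration $k$ evaluates $f,h,g$ only on $\Omega_k$. Its cost is bounded by (11), with the above $\varepsilon,\alpha$ and with $\Delta$ bounded independently of $k$. With probability one, every limit point $x^*$ has the following properties.*

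1. *The point $x^*$ belongs to $\Omega$. If $\{\rho_k\}$ is bounded, $x^*$ is feasible for (1).*

2. *If the lower-level system is qualified at $x^*$, there is a multiplier $\beta$ such that*

$$0\in\sum_{i\in I_u}c_i(x^*)_+\,\partial c_i(x^*)+\sum_{i\in I_s\cup I_h}\beta_i\,\partial c_i(x^*).$$

   *For $C^1$ data, these are the KKT conditions for minimizing $\|h\|^2+\|g_+\|^2$ on $\Omega$.*

3. *If $x^*$ is feasible, and both the lower-level system and the full system are qualified at $x^*$, then $x^*$ is a KKT point of (1).*

4. *Assume, in addition to the hypotheses of item 3, that all functions have Lipschitz gradients near $x^*$. Then, for every $u\in\mathcal T(x^*)$, some KKT multiplier $\beta$ satisfies*

$$D^2f(x^*;u)+\sum_{i\in I}\beta_i\,D^2c_i(x^*;u)\ge0. \tag{15}$$

5. *Assume, in addition to the hypotheses of item 3, that all functions are $C^2$ and that the family of active gradients has constant rank near $x^*$. Then, for every KKT multiplier, the Hessian of the Lagrangian is positive semidefinite on the subspace (6).*

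When $I_h=\emptyset$ and the constraints are $C^1$, CPLD for the full system implies both qualifications in item 3. So items 1–3 contain the conclusions of [18, Theorem 4], and item 4 needs no hypothesis beyond those of that theorem and CPLD.

**Proof.** On a fixed ball containing a unit neighborhood of all the sets $\Omega_k$, the functions $\varphi_k=L_k/\rho_k$ are uniformly bounded and uniformly Lipschitz. The initial assertions follow from Theorem 1, and item 1 follows from $\eta_k\to0$ and Lemma 1.

Let $\delta_k$ be the radius used at iteration $k$. By (9),

$$\delta_k\le8\varepsilon_k\eta_k,\qquad\rho_k\delta_k\le8\varepsilon_k. \tag{16}$$

Hence, by Assumption A, $F_k\le F_k(x^{k,0})+1/2$ on $B(x^{k,0},\delta_k)$ for all large $k$. The event that this condition holds but the $k$-th run is unsuccessful has probability at most $1/(2k^2)$. By the Borel–Cantelli lemma, almost surely all but finitely many runs are successful.

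Fix such a realization and a subsequence $x^k\to x^*$. We pass to further subsequences without changing notation. Implicit constants do not depend on $k$.

*The lower-level constraints.* We may assume that the set $J$ of Theorem 2 is the same for all $k$. For $i\in J$ we have $b_i^k-O(\delta_k)\le c_i(x^k)\le b_i^k$. By (16),

$$c_i(x^k)/\eta_k\to1\quad(i\in J\cap I_s),\qquad c_i(x^k)/\eta_k\to0\quad(i\in J\cap I_h). \tag{17}$$

So the constraints in $J$ are active at $x^*$, and $J$ does not contain both members of a pair.

Assume from now on that the lower-level system is qualified. We claim that

$$0\notin\operatorname{conv}\bigcup_{i\in J}\partial c_i(x^*).$$

Otherwise, $0\in\sum_J\beta_i\partial c_i(x^*)$ for a nonzero multiplier $\beta$ supported on $J$. By (17), this contradicts (QN). Under (EB), $\beta$ cannot be supported on $I_h$, so $\sum_J\beta_ic_i(x^k)/\eta_k$ has a positive limit. The lower-level violation at $x^k$ is at most $\eta_k$, so this contradicts Lemma 2.

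By the claim and the upper semicontinuity of $\partial c_i$, condition (13) holds for large $k$ with a fixed $\nu>0$. Apply part 1 of Theorem 2 to $\varphi_k$, multiply by $\rho_k$, and use (7). Each $p_i^k$ varies by $O(\varepsilon_k)$ on $B(x^k,\delta_k)$, by (16). We obtain $v_0^k\in\partial_{\delta_k}f(x^k)$ and $v_i^k\in\partial_{\delta_k}c_i(x^k)$ such that

$$\Big\|v_0^k+\sum_{i\in I_u\cup J}\beta_i^kv_i^k\Big\|=O(\varepsilon_k), \tag{18}$$

where $\beta_i^k=p_i^k(x^k)$ for $i\in I_u$ and $\beta_i^k\ge0$ for $i\in J$. Put $\beta_i^k=0$ for the other indices. Let $P_k=\max_{i\in I_u}\beta_i^k$, with $P_k=0$ if $I_u$ is empty. The definition of $p_i^k$, together with (13) and (18), gives

$$\beta_i^k=\rho_kc_i(x^k)_++O(1)\quad(i\in I_u),\qquad\sum_{i\in J}\beta_i^k=O(1+P_k). \tag{19}$$

We may assume that $v_0^k$ and $v_i^k$ converge. Their limits belong to $\partial f(x^*)$ and $\partial c_i(x^*)$.

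*Item 2.* If $x^*$ is feasible, take $\beta=0$. Otherwise $\rho_k\to\infty$. Divide (18) by $\rho_k$ and pass to the limit, using (19).

*Item 3.* By Lemma 1, $\beta^k$ is a multiplier at $x^*$ for large $k$. Suppose that $P_k\to\infty$ on a subsequence. By (18) and (19), we may assume that $\beta^k/P_k$ tends to a multiplier $\beta$ with

$$\max_{i\in I_u}\beta_i=1,\qquad0\in\sum_i\beta_i\partial c_i(x^*).$$

If $i\in I_u$ and $\beta_i>0$, then $\rho_kc_i(x^k)/P_k\to\beta_i$. Together with (17), this contradicts (QN).

Since $\rho_k\eta_k\le1$, we also have $\rho_kc_i(x^k)/P_k\to0$ for $i\in J$, and $\rho_k\operatorname{viol}(x^k)/P_k\to1$ for the full system. Therefore

$$\frac{\sum_i\beta_ic_i(x^k)}{\operatorname{viol}(x^k)}\to\sum_{i\in I_u}\beta_i^2\ge1,$$

which contradicts (EB), by Lemma 2.

So $\{P_k\}$ is bounded, and by (19) so is $\{\beta^k\}$. Taking limits in (18) gives (3).

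*Item 4.* Let $u=Y(x^*)$, with $Y$ as in the definition of $\mathcal T(x^*)$. Since (15) is homogeneous in $u$, we may assume that $Y$ is $1$-Lipschitz and $\|Y\|\le1$ near $x^*$. Put $u^k=Y(x^k)$.

The gradients $\nabla\varphi_k$ are uniformly Lipschitz near $x^*$, so part 2 of Theorem 2 applies. After multiplication by $\rho_k$, it gives numbers $\tilde\beta_i^k\ge0$, $i\in J$, such that

$$\nabla f(x^k)+\sum_{i\in I_u}\beta_i^k\nabla c_i(x^k)+\sum_{i\in J}\tilde\beta_i^k\nabla c_i(x^k)=O(\varepsilon_k), \tag{20}$$

$$D^2_{\delta_k}L_k(x^k;u^k)+\sum_{i\in J}\tilde\beta_i^k\,D^2_{\delta_k}c_i(x^k;u^k)\ge-O(\varepsilon_k). \tag{21}$$

By (13), (20) and the boundedness of $\{P_k\}$, the $\tilde\beta_i^k$ are bounded. Thus the coefficients in (20) converge, along a subsequence, to a KKT multiplier $\beta$.

Let $I_u^*$ be the set of upper-level indices active at $x^*$. By Lemma 1, the other penalty terms in (7) vanish on $B(x^k,\delta_k)$ for large $k$. Moreover, $\nabla p_i^k$ equals $0$ or $\rho_k\nabla c_i$ almost everywhere. So, almost everywhere in this ball,

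$$\nabla^2L_k(z)\preceq\nabla^2f(z)+\sum_{i\in I_u^*}\Big(p_i^k(z)\nabla^2c_i(z)+\rho_k\nabla c_i(z)\nabla c_i(z)^T\Big).$$

Here $p_i^k(z)=\beta_i^k+O(\varepsilon_k)$. Also $\langle\nabla c_i(z),u^k\rangle=O(\delta_k)$, because this product vanishes at $z=x^k$. Using (16), we conclude that

$$D^2_{\delta_k}L_k(x^k;u^k)\le D^2_{\delta_k}f(x^k;u^k)+\sum_{i\in I_u}\beta_i^k\,D^2_{\delta_k}c_i(x^k;u^k)+O(\varepsilon_k). \tag{22}$$

For $\psi=f$ or $\psi=c_i$, the numbers $D^2_{\delta_k}\psi(x^k;u^k)$ are bounded. The balls shrink to $x^*$ and $u^k\to u$, so by (5) their upper limit is at most $D^2\psi(x^*;u)$. Inserting (22) into (21) and taking upper limits proves (15).

*Item 5.* By (6) and item 4, it remains to show that the left side of (15) does not depend on the KKT multiplier. Let $\beta,\hat\beta$ be two such multipliers, and put $\psi=\sum_i(\beta_i-\hat\beta_i)c_i$. Then $\nabla\psi(x^*)=0$ and $\langle\nabla\psi,Y\rangle\equiv0$ near $x^*$. Hence

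$$u^T\nabla^2\psi(x^*)u=\lim_{t\to0}\frac{\langle\nabla\psi(x^*+tu),Y(x^*+tu)\rangle}{t}=0.\qquad\square$$

The qualification of the full system was used only to bound the multipliers. With Lipschitz gradients and a qualified lower level, one may replace the vectors in (18) by the gradients at $x^k$, at a cost $O(\rho_k\delta_k)=O(\varepsilon_k)$. Feasible limit points then satisfy the approximate KKT condition. They are therefore also KKT under the cone continuity property of [7].

## 5 Final remarks

The method recovers curvature information on constraints whose values are never observed. Neither the bound (11) nor the constant in Theorem 2 depends on the number of these constraints. Apart from sampling, the only computations are averages, medians and eigenvectors.

The result has three limitations. First, convergence is almost sure, whereas the theorem of [18] is deterministic. Second, without constant rank, $\mathcal T(x^*)$ may be smaller than the subspace in (6). Some extra condition is unavoidable in item 5, since its conclusion can fail at a minimizer satisfying the Mangasarian–Fromovitz condition [10]. Third, the exponents in (11) are large. We have not tried to reduce them, and we make no claim about practical performance.
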